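Claude

*Autonomous unpublished manuscript*

Genome analysis

# Reducing network-free causal rule discovery to every interaction network

## Abstract

**Motivation:** Methods that link combinations of somatic mutations to a phenotype often search only gene sets that are connected in an interaction network. The search is NP-hard on suitably chosen networks, but this says little about the network an analyst actually has. Could a tree, a grid or a sparse interactome allow a search much faster than listing its $N$ connected sets of at most $\ell$ genes?

**Results:** For every network and every $\varepsilon>0$, we give a randomized reduction from network-free rule discovery on $\lceil\log_2N\rceil$ genes to rule discovery on that network. It makes $N^\varepsilon$ calls, up to polynomial factors. The cohort grows polynomially if $\ell=O(\log N)$ and quasi-polynomially otherwise. A second reduction, from hypergraph clique detection, yields a tight bound with no condition on $\ell$. Assume the hyperclique hypothesis, and take any efficiently constructible family of networks with superpolynomial $N$ and no large gaps in $\log N$. Then $N^{1-o(1)}$ time is needed even to distinguish a cohort with a rule of reliable effect 0.99 from one where all reliable effects are negative. All bounds concern worst-case cohorts.

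## 1 Introduction

Tumors with the same phenotype often carry different somatic alterations, so genomic studies examine combinations of genes. There are too many combinations to test, and a standard remedy keeps only those that are connected in a gene interaction network (Vandin *et al.* 2011, Hansen and Vandin 2016).

ALLSTAR (Simionato *et al.* 2024) applies this remedy to the reliable causal rules of Budhathoki *et al.* (2021). Its authors prove that finding the rule of highest effect is NP-hard, and they search the connected rules by branch and bound. Their network certainly helps by lowering the number $N$ of candidates. It remains to be understood whether the *structure* of a network can save more, for instance through a running time of $N^{0.9}$ or $\sqrt N$. NP-hardness cannot answer this, because the proof is free to choose the network.

In this article we give reductions that must accept whatever network they are given. We make three contributions. First, we show that the connected sets of any network encode a Boolean cube of dimension about $\log N$, in a way that patients can test (Theorem 1). Second, we use the encoding to reduce network-free rule discovery to any network (Theorem 2). For superpolynomial $N$ and $\ell=O(\log N)$, any gain in the exponent of $N$ is therefore also available with no network at all. Third, we reduce hypergraph clique detection, on any network, to deciding whether some rule has positive reliable effect (Theorem 3). These theorems are unconditional. Under the hardness hypotheses and regularity conditions of Section 4, they show that enumeration has the optimal exponent.

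Earlier hardness proofs for mutated subnetworks use special networks, such as stars (Vandin *et al.* 2011, Hansen and Vandin 2016). Tight conditional bounds for hitting sets (Pătraşcu and Williams 2010, Cygan *et al.* 2016) apply to stars and complete graphs. They suffice when a single hub accounts for nearly all of $\log N$, but not for networks of bounded degree. On the algorithmic side there are enumeration methods for sparse graphs (Komusiewicz and Sorge 2015) and parameterized approximations for connected coverage (Inamdar *et al.* 2026). The closest result in spirit is that of Marx (2010), which covers every constraint graph of a constraint satisfaction problem and loses a logarithmic factor in the exponent. Here the graph restricts the solutions, and the loss in the exponent is arbitrarily small. We know of no earlier bound of this kind for arbitrary host networks.

## 2 Materials and methods

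### 2.1 Causal rules

Let $G=(V,E)$ be a network on $n$ genes, and let $\ell\le n$. Write $\mathcal C_j$ for the family of connected sets of $j$ genes, and put
$$N=\sum_{j=1}^{\ell}|\mathcal C_j|.$$
Note that $N\ge n$. Logarithms are to base 2.

Each gene $u$ has a binary alteration $X_u$, and $Y$ is a binary phenotype. A nonempty set $S\subseteq V$ defines the rule $\sigma_S=\bigwedge_{u\in S}(X_u=1)$, with effect
$$e(S)=p(Y=1\mid\sigma_S)-p(Y=1\mid\neg\sigma_S).$$
We use no confounders. Lower bounds for this special case also hold for methods that accept them.

### 2.2 Effect estimation from data

A cohort has $m$ patients, each a *case* ($Y=1$) or a *control*. The *zero set* of a patient consists of its unaltered genes. The rule $\sigma_S$ covers a patient exactly when $S$ *misses*, that is, is disjoint from, its zero set.

Suppose $\sigma_S$ covers $a$ cases and $b$ controls, and leaves $a'$ cases and $b'$ controls uncovered. Its reliable effect (Budhathoki *et al.* 2021) is
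$$\hat e(S)=\frac{a+1}{a+b+2}-\frac{a'+1}{a'+b'+2}-\frac{\beta}{2\sqrt{a+b+2}}-\frac{\beta}{2\sqrt{a'+b'+2}}.$$
A Bonferroni correction at a fixed level gives $\beta=\Theta(\sqrt{\log N})$. Our results involve an integer $\nu\ge\log N$ and hold for every rational $\beta\in[2,\nu]$.

### 2.3 Computational problems

In **TopRule**$(G,\ell)$, the input is a cohort and a length bound $j\le\ell$. The output is a connected set of at most $j$ genes that maximizes $\hat e$. Enumeration solves this in time $N(nm)^{O(1)}$ (Komusiewicz and Sommer 2021). The *network-free* problem is TopRule$(K_\nu,\nu)$, on the complete graph.

A *subcube* of $\{0,1\}^\nu$ is obtained by fixing some coordinates. A *subcube problem* consists of $m$ subcubes, each marked as a case or a control. The goal is to find $z\in\{0,1\}^\nu$ of maximum score. The score depends only on the number of cases containing $z$, the number of controls containing $z$, and the Hamming weight $|z|$, and scores can be compared in polynomial time.

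Network-free TopRule is a subcube problem, because the gene sets that miss a given zero set form a subcube. So are Max-SAT and CNF-SAT with clauses of any width, because the assignments that falsify a clause form a subcube.

## 3 Encoding a Boolean cube in an interaction network

An *encoding* consists of a length bound $j\le\ell$, a list of gene sets called *guards*, and a decoding map $h$. A gene set is *valid* if it has at most $j$ genes and meets every guard. The map $h$ sends valid sets to $\{0,1\}^\nu$. All proofs are in the Supplementary material.

**Theorem 1.** *For all $\varepsilon\in(0,1)$ and $\Lambda\ge1$ there is a constant $C$ with the following property. Given any $G$, any $\ell$ and an integer $\nu\ge\max(\log N,C)$, one can sample in time $(n\nu)^C$ an encoding with at most $(\ell+1)^C$ guards and a polynomial-time map $h$, such that:*

1. *For each $z\in\{0,1\}^\nu$, with probability at least $N2^{-(1+\varepsilon)\nu}n^{-3}$, some connected valid set $S$ has $h(S)=z$.*
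2. *For each subcube $Q$ there is a list $\mathcal A(Q)$ of gene sets such that every valid $S$ satisfies*
$$\mathbf 1[h(S)\in Q]=\sum_{A\in\mathcal A(Q)}\mathbf 1[S\cap A=\emptyset].$$
3. *If $Q$ fixes $w$ coordinates that form $d$ intervals, the list has at most $C^w(\ell+1)^{Cd}$ entries. If $\ell\le\Lambda\nu$, it has at most $C^w$ entries. It is computable in time polynomial in $n$, $\nu$ and this bound.*

Algorithm 1 uses the encoding to solve a subcube problem. It guesses the counts of an optimal point and expresses them by a penalty built from subcubes with few fixed coordinates. It then turns those subcubes into patients.

**Algorithm 1: solving a subcube problem on a given network**

```
Input: subcube problem, network G, length ℓ, solver for TopRule(G, ℓ)
1 for each target triple of counts and each partial assignment in Section S5 do
2     build the penalty Φ
3     repeat ⌈3 n³ 2^((1+ε)ν) / N⌉ times
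4         sample an encoding and translate Φ into a cohort
5         S ← top rule of this cohort
6         if S is valid then record h(S)
7 return the recorded point of highest score
```

The value $N$ only sets the number of repetitions, so a lower bound can be used in its place.

**Theorem 2.** *For all $\varepsilon\in(0,1)$ and $\Lambda\ge1$ there is a constant $C$ such that the following holds for every $G$, $\ell$ and $\nu\ge\max(\log N,C)$. A subcube problem with $\nu$ variables and $m$ subcubes can be solved, with probability at least $2/3$, using at most*
$$(nm\nu)^C\,2^{(1+\varepsilon)\nu}/N$$
*calls to* TopRule$(G,\ell)$. *Each cohort has at most $m'$ patients and is built in time polynomial in $n$ and $m'$. Here $m'=(m\nu)^C$ if $\ell\le\Lambda\nu$, and $m'=(m\nu)^{C\log(\ell+1)}$ otherwise.*

The next reduction avoids the quasi-polynomial growth and produces a large gap. A $\kappa$-clique of a $d$-uniform hypergraph is a set of $\kappa$ vertices all of whose $d$-subsets are edges.

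**Theorem 3.** *For all $\varepsilon,\delta\in(0,1/2)$ there is a constant $C$ such that the following holds for every $G$, $\ell$ and $\nu\ge\max(\log N,C)$. Take a $d$-uniform hypergraph on $D$ vertices, where $D$ is a power of two, $2\le d\le\kappa$ and $\nu=\kappa\log D$. In time $(n\nu D)^{Cd}$ one can sample a cohort and a bound $j\le\ell$ such that:*

- *If there is no $\kappa$-clique, every rule with at most $j$ genes, connected or not, has $\hat e<0$.*
- *If there is one, then with probability at least $N2^{-(1+\varepsilon)\nu}n^{-3}$ some connected rule with at most $j$ genes has $\hat e\ge1-\delta$.*

*The cohort can be replaced by an explicitly described causal model with independent alterations and no confounders. The two conclusions then become $e\le\delta$ and $e\ge1-\delta$.*

This causal model satisfies all four admissibility conditions used by ALLSTAR.

## 4 Consequences for running time

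### 4.1 Families of networks

A *large family* is a sequence $(G_\nu,\ell_\nu)$, computable from $\nu$ in time $2^{o(\nu)}$, with
$$n=2^{o(\nu)}\qquad\text{and}\qquad 2^{(1-o(1))\nu}\le N\le2^\nu.$$
Thus $N$ is superpolynomial in $n$, and the values of $\log N$ have no large gaps. The topology is unrestricted. The *exponent* of the family is the infimum of all $\gamma\ge0$ for which a randomized algorithm solves TopRule on it in time $N^\gamma(nm)^{O(1)}$.

**Corollary 4.** *Suppose a large family has exponent $\gamma$, and let $\varepsilon>0$. Then there are randomized algorithms with the following running times.*

*(a) If $\ell=O(\log N)$ in the family, subcube problems can be solved in time $2^{(\gamma+\varepsilon)\nu}m^{O(1)}$.*

*(b) For every $d\ge2$ and every sufficiently large constant $\kappa$, $d$-uniform $\kappa$-cliques can be detected in time $O(D^{(\gamma+\varepsilon)\kappa})$. This needs no condition on $\ell$, and uses only an algorithm that separates the two cases of Theorem 3.*

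Part (a) has a consequence that needs no hardness hypothesis. **Among large families with $\ell=O(\log N)$, the network-free problem has the smallest exponent.**

The condition $\ell=O(\log N)$ is mild. By Lemma 7 it holds for all connected networks whose chains of degree-two vertices have bounded length. These include square grids, cubic expanders and trees without vertices of degree two.

### 4.2 Optimality of enumeration

If CNF-SAT with $m$ clauses of arbitrary width has no randomized $2^{(1-\delta)\nu}m^{O(1)}$ algorithm for any $\delta>0$, all families in part (a) have exponent 1.

The hyperclique hypothesis (Lincoln *et al.* 2018) states that for fixed $\kappa>d\ge3$, detecting $d$-uniform $\kappa$-cliques takes time $D^{\kappa-o(1)}$. Under its randomized form, part (b) shows that *every* large family has exponent 1.

Now take an arbitrary class of pairs $(G,\ell)$, with no regularity assumed. If $N\le n^{O(1)}$ on the class, enumeration takes polynomial time. Otherwise, a polynomial-time algorithm would detect ordinary $\kappa$-cliques in time $O(D^{\varepsilon\kappa})$ for every $\varepsilon>0$ and all large $\kappa$. It would do so for infinitely many $D$, using randomness and $D^{o(1)}$ bits of advice. If no such clique algorithms exist, TopRule is polynomial exactly when the number of connected sets is polynomial.

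### 4.3 Other scores and other priors

The proof of Theorem 3 produces a list of gene sets and asks for a connected set that meets them all. Reading each entry as the mutated genes of a patient gives connected maximum coverage (Vandin *et al.* 2011). Corollary 4(b) therefore holds for that problem too.

When $\ell\le\Lambda\nu$, the proofs never use the edges of $G$. In that range, Theorems 1–3 hold with the connected sets replaced by any family of $N$ nonempty sets of at most $\ell$ genes.

## 5 Conclusions

We have shown that every network carries the network-free problem on about $\log N$ genes, with the overheads stated in Theorem 2. Under the hyperclique hypothesis, no large family admits an exact method that beats enumeration by a power of $N$, whatever pruning it uses.

The results are asymptotic and concern worst-case cohorts. They do not conflict with the speed of ALLSTAR for short rules on breast cancer data. Two questions remain: whether the growth in Theorem 2 can be made polynomial for all $\ell$, and whether all large families have the same exponent unconditionally.

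## Supplementary material

Sections S1–S4 prove Theorem 1. Given $\varepsilon$ and $\Lambda$, we choose constants $\eta$, $t$, $s$ and $C$, in this order. Since $\nu\ge C$, we may assume that $\nu$ is large.

The sampler draws $j$ uniformly from $\{1,\dots,\ell\}$. For property 1, it suffices to prove that, given $j$, the probability is at least
$$|\mathcal C_j|\,2^{-(1+\varepsilon)\nu}n^{-2}.\tag{1}$$
Put $\Lambda'=\max(\Lambda,360t)$. Section S2 treats $j\le\Lambda'\nu$, and Sections S3–S4 treat $j>\Lambda'\nu$.

### S1 Hashing one block at a time

Connected sets do not form a product family. The following lemma shows that their parts can nevertheless be hashed separately. It follows the block-source idea of Chor and Goldreich (1988).

Let $\mathcal F\subseteq\Omega_1\times\dots\times\Omega_g$ with $|\mathcal F|\le2^\nu$. Draw $(k_1,\dots,k_g)$ uniformly among the nonnegative integer vectors with $\nu\le\sum k_i\le\nu+g$. There are at most $B=\binom{\nu+2g}{g}$ such vectors.

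Next draw independent maps $h_i:\Omega_i\to\{0,1\}^{k_i}$, each with uniform and pairwise independent values. Let $h(\omega)$ be the first $\nu$ bits of the concatenation $h_1(\omega_1)\cdots h_g(\omega_g)$.

**Lemma 5.** *Every $z\in\{0,1\}^\nu$ lies in $h(\mathcal F)$ with probability at least $|\mathcal F|\,2^{-\nu}4^{-g}B^{-2}$.*

*Proof.* For $\omega\in\mathcal F$, let $f_i(\omega)$ count the members of $\mathcal F$ that agree with $\omega$ in the first $i$ coordinates. The *profile* of $\omega$ has entries $\lceil\log(f_{i-1}(\omega)/f_i(\omega))\rceil$. They sum to at most $\nu+g$. If the sum is below $\nu$, raise the last entry until it equals $\nu$.

Some profile $(k_i)$ is shared by a subfamily $\mathcal F'$ of size at least $|\mathcal F|/B$. We draw this vector with probability at least $1/B$. Condition on that event.

Members of $\mathcal F'$ with a given prefix of length $i-1$ take at most $2^{k_i}$ values in coordinate $i$. Indeed, each such value accounts for at least a fraction $2^{-k_i}$ of the members of $\mathcal F$ with that prefix. Hence, for $\omega\in\mathcal F'$ and $I\subseteq\{1,\dots,g\}$, at most $\prod_{i\in I}2^{k_i}$ members of $\mathcal F'$ differ from $\omega$ exactly on $I$.

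Pad $z$ with zeros to length $k=\sum k_i$, and let $Z$ count the members of $\mathcal F'$ whose concatenation equals the padded string. Then $\mathbb EZ=|\mathcal F'|2^{-k}$. Two members that differ exactly on $I$ are both counted with probability $2^{-k}\prod_{i\in I}2^{-k_i}$. Summing over pairs gives $\mathbb EZ^2\le2^g\,\mathbb EZ$. Therefore
$$\Pr(Z>0)\ge\frac{(\mathbb EZ)^2}{\mathbb EZ^2}\ge\frac{|\mathcal F|}{B}\,2^{-\nu-2g}.\qquad\square$$

Choose $\eta\in(0,1)$ so that $4^gB^2\le2^{\varepsilon\nu/4}$ whenever $g\le\eta\nu$. This is possible because $B\le(e(\nu+2g)/g)^g$.

### S2 The encoding for short rules

Let $j\le\Lambda'\nu$. We use random coloring (Alon *et al.* 1995) and cardinality guards of the kind used by Cygan *et al.* (2016).

**Groups and guards.** Put $g=\lceil j/s\rceil$. Write $j=s_1+\dots+s_g$ with parts as equal as possible, so that $1\le s_i\le s$. Assign each gene independently and uniformly to one of $g$ groups $U_i$, and to one of $s^2$ buckets within its group.

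For each $i$ and each choice of $s_i-1$ buckets of $U_i$, the union of the other buckets of $U_i$ is a guard. There are at most $2^{s^2}\ell$ guards.

A set meets all guards exactly when it meets at least $s_i$ buckets of every $U_i$. Since $\sum s_i=j$, a set is valid exactly when it has $s_i$ genes in each $U_i$, all in different buckets.

The balanced composition is the most likely outcome of a uniform multinomial distribution. A fixed $j$-set is therefore valid with probability at least
$$\binom{j+g}{g}^{-1}(1-1/s)^j\ \ge\ (e(s+1))^{-g}(1-1/s)^j.$$
Choose $s$ so that, for large $\nu$, this is at least $2^{-\varepsilon\nu/4}$ and $g\le\eta\nu$.

**Decoding.** Draw $(k_i)$ as in Section S1. Give each gene of $U_i$ an independent uniform label in $\{0,1\}^{k_i}$, and let $h_i(S\cap U_i)$ be the XOR of the labels in $S\cap U_i$. Two distinct nonempty sets have linearly independent indicator vectors over $\mathbb F_2$. So the values of $h_i$ are uniform and pairwise independent.

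Apply Lemma 5 to the connected valid sets. Their expected number is at least $|\mathcal C_j|2^{-\varepsilon\nu/4}$, and the bound in the lemma is linear in this number. This proves (1).

**Lists.** Let $Q$ fix $w_i$ of the bits produced by group $i$, and put $I=\{i:w_i>0\}$. For $i\in I$, the *type* of a gene in $U_i$ consists of its bucket and its $w_i$ relevant label bits.

Consider every tuple $(P_i)_{i\in I}$ in which $P_i$ is a set of $s_i$ types, with distinct buckets, whose label bits XOR to the values prescribed by $Q$. For each tuple, put into $\mathcal A(Q)$ the set
$$\bigcup_{i\in I}\{u\in U_i:\text{the type of }u\text{ is not in }P_i\}.$$
A valid $S$ has $s_i$ distinct types in $U_i$. It therefore misses this entry exactly when its own type sets are the $P_i$. This proves property 2. The number of entries is at most $\prod_{i\in I}(s^22^{w_i})^s\le(2s^2)^{sw}$, which proves property 3.

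### S3 The structure of networks with few connected sets

Random coloring is too costly when $j$ is much larger than $\nu$. In that range the bound $N\le2^\nu$ forces a simple structure. Throughout this section, $5\le j\le\ell$.

A *leg* of a connected set $R$ is a path outside $R$ with a designated end adjacent to $R$. Its other end is its *tip*.

**Lemma 6.** *Let $P_1,P_2,\dots$ be disjoint legs of $R$, with $|P_i|\le(j-1)/2$ and $|R|+\sum|P_i|\le8j$. Then $\sum_i\log(1+|P_i|)\le20\nu$.*

*Proof.* Attach the legs to a spanning tree of $R$. A closed walk that traverses each edge of this tree twice has fewer than $16j$ steps. Cover it cyclically by 20 windows of $j-1$ consecutive steps. Each window visits a subtree with at most $j$ vertices.

A window that visits the tip of $P_i$ extends at least $|P_i|$ steps before or after that visit. It thus visits all of $P_i$ and its attachment vertex. Truncating the legs whose tips lie in one window, independently, gives $\prod(1+|P_i|)$ distinct connected sets of size at most $j$. This product is at most $2^\nu$. Every tip lies in some window, so the claim follows. $\square$

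We also use Theorem 1 of Bankevich and Karpov (2012), which extends a result of Kleitman and West (1991): *a connected graph on at least two vertices, $p$ of which have degree different from 2, has a spanning tree with at least $(p-2)/4+2$ leaves.*

Fix a root $v$ and work in its component. The *nodes* are $v$ and the vertices of degree different from 2. The components left after deleting the nodes are paths, which we call *threads*. Each end of a thread is attached to a node.

**Lemma 7.** *A connected set $R\ni v$ with $|R|\le2j$ meets at most $180\nu$ nodes and threads in total.*

*Proof.* We may assume $|R|\ge3$. For every vertex of $R$ of degree at least 3, add three of its neighbors. The resulting set $R^+$ has at most $8j$ vertices. Vertices of $R$ whose degree in $G$ is not 2 also have degree different from 2 in $G[R^+]$.

The leaves of a spanning tree of $G[R^+]$ are one-vertex legs of its interior. By Lemma 6 there are at most $20\nu$ of them. The cited theorem then shows that $R$ contains at most $80\nu$ nodes.

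These nodes can be connected using edges between them and fewer than $80\nu$ threads contained in $R$. Every other thread that meets $R$ has an end in $R$ adjacent to a node of $R$. These ends are one-vertex legs, so there are at most $20\nu$ such threads. $\square$

Call a thread *long* if it has at least $t$ vertices. The components left after deleting all long threads are *clusters*.

Let $S\in\mathcal C_j$ contain $v$, and let $H$ be the union of the clusters that meet $S$. A long thread is *incident* if it is attached to $H$. An incident thread is *closed* if $S$ contains it and both its attachment nodes. Otherwise it is *open*.

A simple path in $S$ between cluster vertices passes only through $H$ and closed threads. Hence $H$ together with the closed threads is connected. Also, $S$ is contained in the union of $H$ and the incident threads.

**Lemma 8.** *If $j>360t\nu$, then:*

1. *$|H|\le180t\nu$, and at most $180\nu$ threads are incident;*
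2. *at most $\rho=\lfloor20\nu/\log(t+1)\rfloor$ threads are open;*
3. *$\sum_{P\text{ open}}\lceil\log(1+|S\cap P|)\rceil\le60\nu$.*

*Proof.* Form $\bar S$ from $S\cup H$ by adding, at each end of a long thread that is attached to $H$, the nearest $t$ vertices of the thread. The set $\bar S$ is connected, and each node or thread contains at most $2t$ vertices of $\bar S\setminus S$.

If $|\bar S|\ge2j$, grow $S$ inside $\bar S$ to a connected set of size $2j$. Lemma 7 then gives $j\le360t\nu$, a contradiction. So $|\bar S|<2j$, and Lemma 7 applied to $\bar S$ proves claim 1.

Let $R$ be the union of $H$ and the closed threads. Every open thread supplies a leg of $R$ with $t$ vertices inside $\bar S$. Lemma 6 proves claim 2.

For an open thread $P$, the set $S\cap P$ has at most two components. Each is an end segment attached to a node of $S$. So $P$ supplies a leg inside $S$ with $\lfloor|S\cap P|/2\rfloor\le(j-1)/2$ vertices, possibly none. Since $\lceil\log(1+x)\rceil\le2+\log(1+\lfloor x/2\rfloor)$ for integers $x\ge0$, Lemma 6 bounds the sum in claim 3 by $2\rho+20\nu\le60\nu$. $\square$

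### S4 The encoding for long rules

Let $j>\Lambda'\nu$. To *abort* means to output the single guard $\emptyset$, so that no set is valid, and to take all lists empty.

**Guessing the structure.** The sampler takes four steps.

1. Draw the root $v$ uniformly.
2. Draw uniformly a subset of $\{1,\dots,180\nu\}$ of size at most $\rho$. Start from the cluster of $v$, and repeatedly examine the first unexamined long thread attached to an explored cluster. Declare it open if its examination number is in the subset. Otherwise declare it closed and explore the clusters at both ends. Abort if the bounds in Lemma 8(1) are exceeded.
3. The *cells* are the open threads and the individual vertices of the explored clusters. Give each individual vertex *scale* 1. Draw the scales of the open threads uniformly among nonnegative integer vectors with sum at most $60\nu$.
4. Sort the cells by decreasing scale and cut them into groups $U_1,\dots,U_g$ of $r=t^2$ cells, the last possibly smaller. Let $\tau_i$ be the largest scale in $U_i$. Draw $s_i$ uniformly from $\{0,\dots,r2^{\tau_i}-1\}$.

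Let $F$ be the union of the closed threads. Abort unless $|F|+\sum s_i=j$ and $\prod(s_i+1)\le2^{2\nu}$.

The guesses are *correct* for $S\in\mathcal C_j$ if $v\in S$, the declarations match $S$, each open thread $P$ has scale $\lceil\log(1+|S\cap P|)\rceil$, and $s_i=|S\cap U_i|$. Lemma 8 shows that these choices are available.

Steps 2 and 3 each have at most $\binom{180\nu+\rho}{\rho}=2^{O(\nu\log\log t/\log t)}$ outcomes. There are at most $200t\nu$ cells, so $g\le200\nu/t+1$.

The scales sum to at most $240t\nu$. For $i\ge2$, $\tau_i$ is at most the average scale in $U_{i-1}$, so $\sum_{i\ge2}\tau_i\le240\nu/t$. With correct scales we also have $2^{\tau_1}\le2n$. Step 4 then has at most $2n\,r^g\,2^{240\nu/t}$ outcomes.

Choose $t$ large in terms of $\varepsilon$. For large $\nu$ we obtain $g\le\eta\nu$, and the guesses are correct for $S$ with probability at least $n^{-2}2^{-\varepsilon\nu/4}$. Correct guesses satisfy $\prod(s_i+1)\le n2^{\varepsilon\nu/4}\le2^{2\nu}$, so they cause no abort.

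**Guards.** Each cell is a path, possibly with one vertex. A *state* of a cell is the complement, within the cell, of a possibly empty interval. Its *blocker* is the set of endpoints of that interval. States and blockers of a group are unions over its cells. Two facts hold:

- (B1) Every gene set $S$ contains a state of $U_i$ whose blocker it misses. In each cell $P$, use the smallest interval containing $P\setminus S$.
- (B2) A state $\omega$ misses the blocker of a state $\omega'$ exactly when $\omega\subseteq\omega'$. This is because an interval contains another exactly when it contains its endpoints.

The guards are the singletons of $F$ and, for each $i$, the blockers of the states of $U_i$ with fewer than $s_i$ genes. Let $\Omega_i$ be the set of states with exactly $s_i$ genes. At most $(s_i+1)^{2r}$ states have size at most $s_i$, so there are $(\ell+1)^{O(1)}$ guards.

By (B1), a valid set contains $F$ and a state of size at least $s_i$ in each group. The bound $j$ forces it to have the form
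$$F\cup\omega_1\cup\dots\cup\omega_g,\qquad\omega_i\in\Omega_i.$$
Conversely, every set of this form is valid by (B2). In particular, $S\in\mathcal C_j$ is valid whenever the guesses are correct for it.

**Decoding.** Draw $(k_i)$ as in Section S1, and draw uniformly random tables $h_i:\Omega_i\to\{0,1\}^{k_i}$. Call group $i$ *frozen* if $k_i<(\varepsilon/8)\log(s_i+1)$. In each frozen group, replace $h_i$ by an independent uniform constant.

The frozen groups have at most $\varepsilon\nu/4$ bits in total. A set that decoded to $z$ before the replacement still does so with probability at least $2^{-\varepsilon\nu/4}$. By Lemma 5, some connected valid set decodes to $z$ with probability at least $|\mathcal C_j|\,n^{-2}\,2^{-\nu-3\varepsilon\nu/4}$. This proves (1).

**Lists.** If a frozen constant contradicts $Q$, let $\mathcal A(Q)$ be empty. Otherwise let $I$ consist of the unfrozen groups that produce a bit fixed by $Q$. For each tuple in $\prod_{i\in I}\Omega_i$ whose hash values agree with $Q$, list the union of its blockers. By (B2), a valid set misses an entry exactly when the tuple is its own. This proves property 2.

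Each of the $d$ intervals meets at most two groups whose $k_i$ bits it does not fully contain. These groups have $|\Omega_i|\le(\ell+1)^{2r}$. The other groups in $I$ have at most $w$ bits in total, and they satisfy $|\Omega_i|\le2^{16rk_i/\varepsilon}$ because they are not frozen. Hence
$$|\mathcal A(Q)|\le2^{16rw/\varepsilon}(\ell+1)^{4rd}.$$
This case never occurs when $\ell\le\Lambda\nu$. All tables and guard lists have polynomial size, so Theorem 1 follows. $\square$

### S5 Proof of Theorem 2

Let $z^*$ be an optimal point. Suppose it lies in $a$ cases and $b$ controls and has weight $c$. Any point with the same triple is optimal. We try all triples.

**Reducing the width.** We adapt the method of Schuler (2005). Put $w=\lceil\log(m+1)/\varepsilon\rceil$, and start from the empty partial assignment $\pi$.

Suppose some input subcube is consistent with $\pi$, constrains at least $w$ unassigned coordinates, and agrees with $z^*$ on the first $w$ of them. Add those $w$ values to $\pi$, and repeat while possible.

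The final $\pi$ is determined by a sequence of at most $\nu/w$ subcubes. There are at most $(m+1)^{\nu/w}\le2^{\varepsilon\nu}$ sequences, and we try them all.

For the correct $\pi$, discard the subcubes that are inconsistent with it. Call a remaining subcube $Q$ *wide* if it constrains at least $w$ unassigned coordinates, and *narrow* otherwise. Let $Q'$ keep only the constraints of $Q$ on unassigned coordinates, and only the first $w$ of them if $Q$ is wide. Define
$$\begin{aligned}\Phi(z)={}&\sum_{i\text{ assigned}}\mathbf 1[z_i\ne\pi_i]+\sum_{Q\text{ wide}}\mathbf 1_{Q'}(z)+(|z|-c)^2\\&+\Big(\sum_{\text{narrow cases}}\mathbf 1_{Q'}(z)-a\Big)^2+\Big(\sum_{\text{narrow controls}}\mathbf 1_{Q'}(z)-b\Big)^2.\end{aligned}$$

We have $\Phi\ge0$, and the stopping rule gives $\Phi(z^*)=0$. Every zero of $\Phi$ extends $\pi$ and lies in no wide subcube, so it has the triple $(a,b,c)$. After expanding the squares, $\Phi$ is a sum of $O((m+\nu)^2)$ subcube indicators with coefficients $\pm1$. Each fixes at most $2w$ coordinates.

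**Moving to the network.** Sample an encoding. Replace each indicator by the sum in property 2 of Theorem 1, and let $T$ be the number of resulting terms. For each guard $A$, add $T+1$ copies of $\mathbf 1[S\cap A=\emptyset]$. Call the total $\Psi(S)$, and let $T'$ be its number of terms.

For valid $S$ we have $\Psi(S)=\Phi(h(S))$. For invalid $S$ with at most $j$ genes we have $\Psi(S)\ge1$. So if a connected valid set decodes to $z^*$, every minimizer of $\Psi$ among connected sets of at most $j$ genes is valid and decodes to an optimal point.

**Building the cohort.** For each term $\pm\mathbf 1[S\cap A=\emptyset]$, create a patient with zero set $A$. It is a control if the sign is positive and a case otherwise.

Put $K=\nu T'^2$. Add $K$ cases and $K$ controls with every gene altered. Then add patients with no gene altered until there are exactly $2K$ cases and $2K$ controls.

Suppose $S$ covers $a_0$ cases and $b_0$ controls among the patients created from terms. Then $\Psi(S)=b_0-a_0$, and the four counts in $\hat e(S)$ are $K+a_0$, $K+b_0$, $K-a_0$ and $K-b_0$. With $J=2K+2$ and $x=a_0+b_0\le T'$,
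$$\hat e(S)=-\Psi(S)\frac{J}{J^2-x^2}-\frac\beta2\Big(\frac1{\sqrt{J+x}}+\frac1{\sqrt{J-x}}\Big).$$
Since $|\Psi|\le T'$ and $\beta\le\nu$,
$$J\hat e(S)=-\Psi(S)-\beta\sqrt J+O\Big(\frac{T'^3}{J^2}+\frac{\beta T'^2}{J^{3/2}}\Big)=-\Psi(S)-\beta\sqrt J+O(\nu^{-1/2}).$$
For large $\nu$ the error is below $1/2$. As $\Psi$ takes integer values, every top rule minimizes $\Psi$.

By property 1, Algorithm 1 fails with probability at most $e^{-2}<1/3$, even if each call succeeds only with probability $2/3$. Property 3, with at most $2w$ coordinates and $2w$ intervals, gives the stated cohort sizes. Running the argument with $\varepsilon/2$ gives the stated number of calls. $\square$

### S6 Proof of Theorem 3

Split the $\nu$ coordinates into $\kappa$ intervals, each naming a vertex of the hypergraph. For each choice of $d$ intervals, forbid every assignment to them that does not name an edge. This gives at most $(\nu D)^d$ forbidden subcubes, each fixing $d\log D$ coordinates in at most $d$ intervals. A point avoids them all exactly when it names a $\kappa$-clique.

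Sample an encoding. Let $\mathcal L$ consist of $V$, the guards, and the entries of $\mathcal A(Q)$ for all forbidden $Q$. It has $(n\nu D)^{O(d)}$ entries. A set of at most $j$ genes meets every entry exactly when it is valid and decodes to a clique.

If there is no clique, no such set exists. If there is one, a connected such set exists with the probability in Theorem 1.

**The cohort.** Take $K=\lceil4\nu^2/\delta^2\rceil$ cases with every gene altered. For each $A\in\mathcal L$, take $(K+1)^2$ controls with zero set $A$.

If $S$ meets every entry, it covers all cases and no controls. Then
$$\hat e(S)\ge1-\frac{2}{K+2}-\frac{\beta}{\sqrt{K+2}}\ge1-\delta.$$
If $S$ misses an entry, then $a=K$ and $b\ge(K+1)^2$, so
$$\frac{a+1}{a+b+2}\le\frac1{\sqrt{a+b+2}}\le\frac{\beta}{2\sqrt{a+b+2}}.$$
The other two terms of $\hat e(S)$ are negative, so $\hat e(S)<0$.

**The causal model.** Alter the genes independently with probability $\delta/n$. Set $Y=1$ exactly when every entry of $\mathcal L$ contains an altered gene. Then $p(Y=1)\le\delta$.

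If $S$ meets every entry, then $p(Y=1\mid\sigma_S)=1$ and $p(Y=1\mid\neg\sigma_S)\le\delta$, so $e(S)\ge1-\delta$. If $S$ misses an entry $A$, then $e(S)\le p(Y=1\mid\sigma_S)\le|A|\delta/n\le\delta$. $\square$

### S7 Proofs for Section 4

Fix a small $\varepsilon'>0$ and a solver with running time $N^{\gamma+\varepsilon'}(nm)^{O(1)}$.

For Corollary 4(a), apply Theorem 2 with $\varepsilon'$ to $(G_\nu,\ell_\nu)$, using $2^{(1-\varepsilon')\nu}$ as the lower bound on $N$. The total time is $2^{(\gamma+3\varepsilon'+o(1))\nu}m^{O(1)}$.

For part (b), pad $D$ to a power of two and put $\nu=\kappa\log D$. Repeat the reduction of Theorem 3 a total of $O(n^32^{2\varepsilon'\nu})$ times. Majority votes over $O(\nu)$ runs control the errors of the solver. The total time is
$$D^{(\gamma+3\varepsilon'+o(1))\kappa+O(d)},$$
where the constant in $O(d)$ does not depend on $\kappa$. Taking $\varepsilon'$ small and then $\kappa$ large proves the corollary.

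Finally, a class on which $N$ is not polynomially bounded contains a sequence with $\log N/\log n\to\infty$. For fixed $\kappa$ and each member of the sequence, let $D$ be the least power of two with $D^\kappa\ge N$. Then $D^\kappa\le2^\kappa N$ and $n=D^{o(1)}$. With that member supplied as advice, the proof of part (b) applies with $\gamma=0$. This gives the last claim of Section 4.2. $\square$
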